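\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short proof that pebbling with partial computations is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pebble game with partial computations models the memory traffic of programs whose operations have more operands than the fast memory can hold. Sobczyk introduced the game and showed that deciding whether it can be solved with cost at most $k$ is NP-complete, even for single-level DAGs and a fast memory of two words. We give a proof without gadgets. The DAG is the incidence graph of a Hamiltonian Path instance, and one inequality yields both directions of the reduction. The same instances show that the two-word problem stays hard on planar single-level DAGs with in-degree at most three and out-degree at most two. A separate, longer argument extends the hardness for single-level DAGs to every fixed memory size of at least three words.
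\end{abstract}

\section{Introduction}

The Red-Blue Pebble Game (RBPG) of Hong and Kung \cite{hk} counts the transfers between a fast memory of $M$ words and an unbounded slow memory during the evaluation of a directed acyclic graph (DAG). It requires all operands of an operation to be in the fast memory together. Sobczyk \cite{sob} lifted this requirement by letting a node absorb its operands one at a time, and by letting the unfinished value be written out and fetched again. The main theorem of \cite{sob} states that the resulting scheduling problem is NP-complete, already for $M=2$ and single-level DAGs.

The proof in \cite{sob} starts from Hamiltonian Path on $n$ vertices. It builds a gadget with $n$ inputs for each vertex, merges inputs of different gadgets, and compares the costs of finishing two gadgets in succession. To be complete, such an analysis must also exclude strategies that suspend a gadget and return to it later, which is exactly the freedom that partial computations provide. This case is not treated there.

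We show that neither the gadgets nor an extra argument is needed. With two words of memory, a change of input costs one and a change of output costs two. Every step changes something, and every output must be visited. Adding these two facts gives a lower bound for all strategies, and the bound is attained precisely when there is a Hamiltonian path.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
\item We reprove the theorem of \cite{sob} in full: membership in NP for all DAGs and all $M$, and hardness for single-level DAGs with $M=2$ (Theorem \ref{thm:main}). The reduction has linear size, and the only outside fact used is the NP-completeness of Hamiltonian Path.
\item Without further work, the hardness for $M=2$ holds on planar single-level DAGs with in-degree at most three and out-degree at most two. The cost formula in the proof also gives a $\frac32$-approximation for single-level DAGs with $M=2$ (Proposition \ref{prop:approx}).
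\item We extend the hardness for single-level DAGs to every fixed $M\geq 3$ (Proposition \ref{prop:larger}). This goes beyond what is proved in \cite{sob}, and it is not needed for (i).
\end{enumerate}

\paragraph{Prior work.}
Demaine and Liu \cite{dl} proved that the RBPG is PSPACE-complete. Papp and Wattenhofer \cite[Theorem 2]{pw} proved the NP-hardness of several variants from Hamiltonian Path, with essentially the gadgets that later appear in \cite{sob}. Papp, Sobczyk and Yzelman \cite{psy} obtained inapproximability results for a different game with partial computations, through a more elaborate construction. For the game studied here, the proof in \cite{sob} is the only earlier one that we know.

Our ingredients have precedents. The choice of Hamiltonian Path comes from \cite{pw,sob}. The costs of passing from one arc to the next when $M=2$ are listed in \cite[Section 3]{sob}, where they serve only for approximation; we derive them again below. Reducing from Hamiltonian Path through the incidence graph is an old device. We recall it from Kou's work on consecutive retrieval \cite{kou} and from the analysis of a two-pebble game for database joins by Cai et al.\ \cite{cai}. The closest use that we know is by Ahmed et al.\ \cite[Theorem 3]{ahmed}, for vertex splitting in two-layer drawings. There, the definition of the problem forces each original vertex to appear just once. Scheduling with two pages of memory and no charge for writing goes back to Merrett et al.\ \cite{mky}, and corresponds to Edge Hamiltonian Path in bipartite graphs \cite{lw}. Our observation is that the charge for writing enforces the single appearance by itself, so the bare incidence graph suffices.

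\section{Pebble game and hardness}\label{sec:main}

Let $G=(V,E)$ be a DAG. We call its edges \emph{arcs}, and reserve the word \emph{edge} for undirected graphs. The \emph{inputs} of $G$ are its nodes of in-degree zero, and the \emph{outputs} are its nodes of out-degree zero. The DAG is \emph{single-level} if each arc leads from an input to an output. As in the theorem of \cite{sob}, each transfer moves one word (the $(M,1)$-I/O model).

\paragraph{Game rules.}
A pebble marks a value held in the fast memory. It is red if the slow memory has the same value, and yellow if the value has been modified. At most $M$ pebbles may be on $G$ at any time. A \emph{strategy} is a sequence of moves from Table \ref{tab:rules} that starts with no pebbles, deletes every arc, and leaves no pebble on any output. Its \emph{cost} is the sum of the costs of its moves.

\begin{table}[htb]
\centering
\small
\caption{The moves of the game of \cite{sob}.}
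\label{tab:rules}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l c p{10.5cm}}
\hline
Move & Cost & Effect\\
\hline
LOAD & 1 & Put a red pebble on an unpebbled node.\\
REMOVE & 0 & Take a red pebble off a node.\\
COMPUTE & 0 & Delete an arc $(u,v)$ and make the pebble on $v$ yellow. Both $u$ and $v$ must be pebbled, and no arc into $u$ may remain.\\
STORE & 1 & Recolor a yellow pebble red.\\
\hline
\end{tabular}
\end{table}

\paragraph{Hardness.}
We now state and prove the main result.

\begin{theorem}[Sobczyk \cite{sob}]\label{thm:main}
Given a DAG $G$ and integers $M$ and $k$, it is NP-complete to decide whether there is a strategy of cost at most $k$. This remains true when $M=2$ and $G$ is single-level.
\end{theorem}

\begin{proof}
\emph{Membership in NP.} If $M<2$, no arc can be deleted and the problem is trivial. Otherwise, we can take the arcs in topological order of their tails and spend two LOADs, a COMPUTE, a STORE and two REMOVEs on each. An optimal strategy therefore costs at most $3|E|$. It has $|E|$ COMPUTEs and no more REMOVEs than LOADs, so it has at most $7|E|$ moves and serves as a certificate.

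\medskip
\emph{Hardness.} Let $H$ be an instance of Hamiltonian Path \cite{gj}, a simple graph with $n\geq2$ vertices and $m$ edges. We may assume that no vertex is isolated. The inputs of $G$ are the edges of $H$, its outputs are the vertices of $H$, and there is an arc $(e,v)$ whenever $v$ is an endpoint of $e$. Set $M=2$ and $k=2m+n+1$.

Consider any order $(e_1,v_1),\dots,(e_{2m},v_{2m})$ of deleting the arcs. Let $a$ count the steps $t\to t+1$ with $e_t\neq e_{t+1}$, and let $b$ count those with $v_t\neq v_{t+1}$. Just after the $t$-th deletion, the only pebbles are a red one on $e_t$ and a yellow one on $v_t$. Hence changing the input takes a LOAD, and changing the output takes a STORE and a LOAD. These moves are necessary and, together with free REMOVEs, sufficient. Adding the two initial LOADs and the final STORE, the cheapest strategy with this order costs
\begin{equation}\label{eq:cost}
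3+a+2b \;=\; 3+(a+b)+b \;\geq\; 3+(2m-1)+(n-1)\;=\;k.
\end{equation}
Here $a+b\geq 2m-1$ because consecutive arcs are distinct, and $b\geq n-1$ because all $n$ outputs occur. Thus a strategy of cost at most $k$ exists if and only if some order makes both bounds tight, that is:
\begin{enumerate}[(A)]
\item no step changes both the input and the output, and
\item the arcs into each output form a single consecutive run.
\end{enumerate}

Given such an order, list the vertices of $H$ in the order of their runs. By (A), the step from one run to the next keeps its input, which is therefore an edge joining the two vertices. So the list is a Hamiltonian path.

Conversely, given a Hamiltonian path $u_1,\dots,u_n$, list the arcs into $u_1$, then those into $u_2$, and so on. Begin the run of $u_i$ with the input $u_{i-1}u_i$ if $i>1$, and end it with the different input $u_iu_{i+1}$ if $i<n$. This order satisfies (A) and (B).
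\end{proof}

\paragraph{Discussion and extensions.}
The STORE does the work that would otherwise need an exchange argument. If STOREs were free, the cost would be $2+a+b$, and tightness would force only (A). Every Eulerian graph admits an order satisfying (A), including three triangles sharing one vertex, which has no Hamiltonian path. The additional term $b$ in \eqref{eq:cost} forces (B), and so disposes of all strategies that return to an unfinished output.

The DAG of \cite{sob} is ours with private inputs added until every output has in-degree $n$. The same count applies to it, with $n^2$ arcs in place of $2m$, and confirms the threshold $n^2+n+1$ given there. The padding can thus be dropped, and dropping it preserves the structure of $H$, since $G$ is just $H$ with each edge subdivided. Hamiltonian Path is NP-complete on planar cubic graphs \cite{gjt}, \cite[Problem GT39]{gj}. Hence the problem with $M=2$ is NP-complete on planar single-level DAGs with in-degree at most three and out-degree at most two.

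\section{Approximation and larger memories}\label{sec:more}

The proof of Theorem \ref{thm:main} is complete, and this section contains two supplements. The first improves the ratio $\frac{21}{8}$ obtained in \cite{sob} by a reduction to the Traveling Salesman Problem. We use the same reduction, and note that its weights do satisfy the triangle inequality.

\begin{proposition}\label{prop:approx}
For single-level DAGs and $M=2$, a strategy of cost at most $\frac32$ times the optimum can be found in polynomial time.
\end{proposition}

\begin{proof}
The formula $3+a+2b$ holds for every single-level DAG with at least one arc, by the same derivation. It equals $3$ plus the length of the deletion order under the distance
\[
d\big((e,v),(e',v')\big)=\mathbf 1[e\neq e']+2\cdot\mathbf 1[v\neq v'],
\]
which is a metric on the arcs. In a finite metric space, Hoogeveen's version of Christofides' algorithm \cite{hoo} finds in polynomial time a Hamiltonian path, with no prescribed endpoints, of length at most $\frac32$ times the minimum. We delete the arcs in that order.
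\end{proof}

The second supplement treats the remaining memory sizes. It borrows from \cite{pw} the idea of ordering the vertices by moments at which one group of nodes fills the fast memory.

\begin{proposition}\label{prop:larger}
For every fixed $M\geq3$, it is NP-complete to decide whether a single-level DAG has a strategy of cost at most a given $k$.
\end{proposition}

\begin{proof}
Membership in NP was shown above. Let $H$ be a cubic instance of Hamiltonian Path with $n$ vertices and $m$ edges, and put
\[
K=2(M-1)n+2m-(n-1),\qquad L=MK+1,\qquad k=nL+K.
\]
Each edge of $H$ is again an input. For each vertex $v$, create a set $O_v$ of $M-1$ outputs and a set $P_v$ of $L$ further inputs. Every node of $O_v$ receives an arc from each of the three edges at $v$ and from each node of $P_v$.

Given a Hamiltonian path, treat its vertices $v$ in order. Load $O_v$, pass its inputs through the one remaining word, and then store and remove $O_v$. Choose the first and last inputs as in Theorem \ref{thm:main}, so that each path edge stays pebbled between its two endpoints. Each output costs two, each node of a set $P_v$ costs one, the $n-1$ path edges cost one each, and the other edges cost two each. The total is $k$.

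Conversely, take a strategy of cost at most $k$. Apart from the first LOADs of the $nL$ nodes in the sets $P_v$, it has at most $K$ paid moves. At most $MK<L$ nodes carry a pebble immediately after one of these moves, so each $P_v$ contains a node $p_v$ that never does. Then $p_v$ is loaded only once, and no output is loaded while $p_v$ is pebbled. Every node of $O_v$ must at some time be pebbled together with $p_v$. Hence, at the moment $\tau_v$ just after $p_v$ is loaded, the pebbled nodes are exactly $O_v\cup\{p_v\}$. Order the vertices by $\tau_v$, and let $s$ be the number of consecutive pairs that are adjacent in $H$.

A \emph{stay} of a node is a maximal time interval during which it is pebbled. An output costs at least two, a LOAD and a STORE, for each stay in which an arc into it is deleted. Call $v$ \emph{costly} if every node of $O_v$ has at least two such stays, and let $c$ be the number of costly vertices. If $v$ is not costly, some $o_v\in O_v$ has all its arcs deleted in one stay. This stay contains $\tau_v$, because it includes the deletion of $(p_v,o_v)$ and $o_v$ is not loaded while $p_v$ is pebbled.

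Suppose that an edge $e=uv$ is loaded only once and that neither endpoint is costly. The stay of $e$ overlaps the above stays of $o_u$ and $o_v$, so the union of the three is an interval containing $\tau_u$ and $\tau_v$. It contains no other $\tau_w$, since none of $o_u,e,o_v$ is pebbled at such a moment. Thus $u$ and $v$ are consecutive. It follows that at most $s+3c$ edges are loaded only once. Since $2(M-1)\geq3$, the cost is at least
\[
nL+2(M-1)(n+c)+2m-(s+3c)\;\geq\;k+(n-1)-s.
\]
Therefore $s\geq n-1$, and the order is a Hamiltonian path.
\end{proof}

\section{Conclusion}

For two words of fast memory, the cost of pebbling a single-level DAG is determined by how often the input and the output change. On the incidence graph of $H$, the two obvious lower bounds on these counts are tight together exactly when $H$ has a Hamiltonian path. This proves the hardness theorem of \cite{sob} without gadgets and without any assumption on the form of a strategy. Our argument for fixed $M\geq3$ still uses padding and large in-degrees, and we have not tried to minimize the degrees in that case.

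\end{document}
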